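\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{A Sharp Frequency Principle for Quantum and Classical Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The unified frequency principle (F-principle) of Lu \emph{et al.}\ bounds the share of the loss decrease carried by Laplace eigenvalues above $\lambda$ by $\beta\lambda^{-m}$. Here, we determine the optimal rate for classical and quantum networks that access their input through $\ell$ uses of an analytic encoding, on any closed analytic data manifold. For $\ell\ll\lambda\ll\ell^2$, the factor $\lambda^{-m}$ can be replaced by $\exp[-(1-o(1))\lambda/(2F\ell)]$, where $F$ is the asymptotic quantum Fisher information of the encoding. Learning eigenvalues above $\lambda$ takes time at least $\exp[(1-o(1))\lambda/(F\ell)]$ at every width and depth. These bounds need no smoothness of the target and no energy bounds along the trajectory. Both exponents are attained for every such encoding, and no law of this form holds when $F=\infty$. For quantum input data we give a version with explicit dependence on the dimension. For rotations with axis-aligned Pauli noise we compute the exact exponent over the whole frequency band, and construct one network that attains it at all frequencies.
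\end{abstract}

\maketitle

\section{Introduction}

Neural networks trained by gradient methods usually fit the slowly varying part of a target before its fine structure~\cite{xu,rahaman}. Luo, Ma, Xu and Zhang~\cite{luo} proved a form of this frequency principle (F-principle) for general deep neural networks (DNNs). Lu \emph{et al.}~\cite{lu} carried it over to Riemannian data manifolds, so that one statement covers DNNs and quantum neural networks (QNNs). If $\cL$ is the squared loss and $\cL_\lambda$ is its part on eigenvalues at most $\lambda$, their main theorem reads
\begin{equation}\label{eq:old}
\Bigl|1-\frac{\dd\cL_\lambda/\dd t}{\dd\cL/\dd t}\Bigr|\le\beta\lambda^{-m},\qquad 0\le t\le T .
\end{equation}
The constant $\beta$ contains Sobolev energies of order $m$ of the training error, which are assumed to be bounded along the trajectory.

Because these energies are not estimated, Eq.~\eqref{eq:old} does not say which frequencies count as high. For example, a circuit with $\ell$ Pauli rotations by a scalar input outputs a trigonometric polynomial of degree at most $\ell$~\cite{schuld}. The left side of Eq.~\eqref{eq:old} then vanishes for $\lambda\ge\ell^2$, and the inequality holds for some $\beta$ in whatever order the representable frequencies are learned. The informative range is $\lambda<\ell^2$.

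Several results concern this range. Barthe and P\'erez-Salinas~\cite{barthe} found Gaussian frequency profiles on average over Haar-random layers, and Mhiri \emph{et al.}~\cite{mhiri} related the variance of a Fourier coefficient to its redundancy. These are statements about random parameters. Duffy and Jastrzebski~\cite{duffy} bounded the gradient at a frequency by its redundancy. Closest to the present work, Sulimov and Lehmann~\cite{sulimov} obtained worst-case amplitude ceilings, among them the bound $e^{-k^2/2\ell}$ on the $k$th coefficient for the product encoding $(R_Y(x)|0\rangle)^{\otimes\ell}$. This leaves a basic question: for a given manifold and encoding, what is the best rate in Eq.~\eqref{eq:old} that holds for all architectures?

In this work, we show that the rate is $\exp[-(1+o(1))\lambda/(2F\ell)]$ for $\ell\ll\lambda\ll\ell^2$. Here $\ell$ is the number of uses of the encoding, and $F$ is its Fisher information per use, a quantity from quantum metrology~\cite{fujiwara,dkg,zhou}. The upper bound allows arbitrary channels and quantum memory between the uses. The matching lower bound holds on every closed analytic manifold and needs no symmetry.

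\textit{Noise analysis}---When each noisy rotation has its own input coordinate, Pauli noise of rate $\gamma$ along the axis damps the mode $\bm\omega$ by $(1-2\gamma)^{\|\bm\omega\|_1}$~\cite{fontana,lu}. In re-uploading circuits, including those simulated in Ref.~\cite{lu}, the rotations share one input. We find the exact worst-case exponent in that setting. The amplitude of frequency $k$ is at most of order $(1-2\gamma)^{k^2/\ell}$, and it can be exponentially larger than $(1-2\gamma)^{k}$.

Section~\ref{sec:unified} states the sharp F-principle and specializes it to classical and quantum networks. Section~\ref{sec:noise} treats axis-aligned noise, and Section~\ref{sec:end} discusses the scope of the results. All proofs are in the Supplementary Material.

\section{Results}

\subsection{Sharp Unified Frequency Principle}\label{sec:unified}

\subsubsection{Frequency Principle}

Let $\cM$ be a closed connected real-analytic Riemannian manifold of dimension $d$, with normalized volume $\mu$ and Laplacian $\Delta\ge0$. Norms of functions are taken in $L^2(\mu)$, and norms of matrices are operator norms. Let $E_\lambda$ project onto the eigenvalues in $[0,\lambda]$, and put $Q_\lambda=\mathbb I-E_\lambda$. For a model $f$ and a real target $y\in L^2(\mu)$, write
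\[
g=f-y,\qquad \cL=\|g\|^2,\qquad \cL_\lambda=\|E_\lambda g\|^2,\qquad \cL_{>\lambda}=\|Q_\lambda g\|^2 .
\]
The parameters follow the gradient flow of $\cL$. We study the ratio in Eq.~\eqref{eq:old} and the time needed to fit half of the high-frequency part of the target:
\[
R_\lambda(t)=1-\frac{\dd\cL_\lambda/\dd t}{\dd\cL/\dd t},\qquad
T_\lambda=\inf\bigl\{t\ge0:\ \|Q_\lambda g\|\le\tfrac12\|Q_\lambda y\|\bigr\}.
\]
We set $R_\lambda=0$ at stationary points.

\subsubsection{Unified Theorem}

An \emph{encoding} is an analytic family $\cN_x$, $x\in\cM$, of finite-dimensional channels. It may draw a random classical symbol, prepare a quantum state, or apply a noisy gate. An \emph{$\ell$-use network} is a model
\begin{equation}\label{eq:model}
f_{\bm a,\bm\theta}(x)=\Tr\bigl[O(\bm a)\;\Phi_\ell(\bm\theta)\circ\cN_x\circ\cdots\circ\Phi_1(\bm\theta)\circ\cN_x\circ\Phi_0(\bm\theta)(\rho_0)\bigr].
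\end{equation}
Each $\cN_x$ acts on part of a register of arbitrary finite size, and the $\Phi_j(\bm\theta)$ are trainable channels. The read-out $O(\bm a)=\sum_ia_iO_i$ is normalized so that $\|O(\bm a)\|\le|\bm a|$. It may be trained or frozen. A single $a_i$ gives the trainable output scale used in Ref.~\cite{lu}. We let $B$ be a constant such that $\sum_j\|\partial_{\bm v}\Phi_j\|_\diamond\le B|\bm v|$ for every direction $\bm v$ in $\bm\theta$. For $N$ independently parameterized Pauli rotations, one can take $B=\sqrt N$.

Let $V_x=\sum_iK_i(x)\otimes|i\rangle_E$ be the dilation of $\cN_x$ built from its Kraus operators. For a tangent vector $\xi$ at $p$ and a Hermitian matrix $G$ on the environment $E$, set
\begin{equation}\label{eq:F}
D_G=\partial_\xi V-i(\mathbb I\otimes G)V_p,\qquad
F(p,\xi)=\inf\bigl\{4\|D_G\|^2:\ V_p^\dagger D_G=0\bigr\},\qquad
F=\sup_{p,\,|\xi|=1}F(p,\xi),
\end{equation}
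with $\inf\emptyset=\infty$. Zhou and Jiang~\cite[Theorems 1 and 2]{zhou} proved that $F(p,\xi)$ is the limiting quantum Fisher information per use of the channel in direction $\xi$. Our proofs use only the formula~\eqref{eq:F}.

\begin{theorem}[Informal]\label{thm:main}
Suppose $0<F<\infty$, $\lambda/\ell\to\infty$ and $\lambda/\ell^2\to0$. For every $\ell$-use network, every $y\in L^2(\mu)$ and every $t\ge0$,
\[
|R_\lambda(t)|\le\beta(t)\exp\Bigl[-(1-o(1))\frac{\lambda}{2F\ell}\Bigr],
\]
where
\begin{equation}\label{eq:beta}
\beta(t)=\frac{2\sqrt{(1+B^2A(t)^2)\,\cL}}{|\nabla\cL|},\qquad A(t)^2=|\bm a(0)|^2+t\|y\|^2 .
\end{equation}
If $\bm a(0)=0$ and $\|y\|=1$, then
\[
T_\lambda\ge\|Q_\lambda y\|^2\exp\Bigl[(1-o(1))\frac{\lambda}{F\ell}\Bigr].
\]
The $o(1)$ terms do not depend on the network, the target or the time. Both bounds become false if $F$ is replaced by a smaller number. If $F=\infty$, they are false with every finite number in its place.
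\end{theorem}

The precise statement is Theorem~\ref{thm:rigorous} in Supp.~\ref{supp:main}. It gives an upper bound for every $\lambda>0$, which decays faster than any power of $\lambda$. It also contains a time-integrated bound on $R_\lambda$ with no gradient in the denominator, so that the non-degeneracy assumption of Ref.~\cite{lu} can be dropped. The time bound says that, within the stated range, training up to time $T$ cannot reach beyond $\lambda\approx F\ell\ln T$, however many parameters there are.

\subsubsection{Classical Neural Networks}

Let $p_x$ be a positive analytic probability distribution on a finite alphabet. Feed $\ell$ independent samples from $p_x$ to a DNN with values in $[-1,1]$ and parameter gradient bounded by $B$, and let $f$ be $a$ times its mean output. This describes networks with stochastically binarized or rate-coded inputs. It is an instance of Eq.~\eqref{eq:model} with $K_i=\sqrt{p_x(i)}\,|i\rangle$, and Eq.~\eqref{eq:F} reduces to the classical Fisher information $\sum_i(\partial_\xi p_x(i))^2/p_x(i)$. Theorem~\ref{thm:main} is sharp within this classical family, since any quantum processing of the samples computes a bounded function of them.

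A DNN that reads $x$ exactly is not of the form~\eqref{eq:model}. For it, Lemma~\ref{lem:flow} recovers Eq.~\eqref{eq:old} without the factor $\sqrt N$ in the constant of Ref.~\cite{lu}. If the DNN is jointly analytic in its input and parameters, Lemmas~\ref{lem:flow} and~\ref{lem:tail} replace $\lambda^{-m}$ by $e^{-c\sqrt\lambda}$ on $[0,T]$. We make no claim of optimality in this case.

\subsubsection{Quantum Neural Networks}

\paragraph{Classical input data.}
If the network receives $\ell$ copies of a noiseless feature state $\psi_x=U_{\rm enc}(x)|0\rangle$, then $F(p,\xi)=4(\|\partial_\xi\psi\|^2-|\langle\psi,\partial_\xi\psi\rangle|^2)$. Thus $F$ is finite for every analytic encoding circuit. If the network re-uploads a gate $U_x$ followed by depolarizing noise, the Kraus operators span all matrices. The constraint in Eq.~\eqref{eq:F} then has bounded solutions, and $F$ is again finite.

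For noiseless re-uploading of a non-constant gate, $V_p$ is unitary and the constraint forces $D_G=0$, so $F=\infty$. A Gaussian bias in such circuits must therefore come from the ansatz or the initialization, as in Ref.~\cite{barthe}.

\paragraph{Quantum input data.}
Let $\cM=\mathbb{CP}^{D-1}$, and let each use supply one copy of the input state. Scale the Fubini--Study metric so that $F=1$. The eigenvalues of $\Delta$ are then $\lambda_k=k(k+D-1)$. Since $D$ is exponential in the number of qubits, it is useful to have bounds with no hidden constants.

\begin{theorem}\label{thm:cp}
Let $1\le k\le\ell$, $\lambda_{k-1}\le\lambda<\lambda_k$, and
\[
b_k=\frac{\ell!\,(\ell+D-1)!}{(\ell-k)!\,(\ell+k+D-1)!}.
\]
Every $\ell$-use network satisfies $|R_\lambda(t)|\le\beta(t)\sqrt{b_k}\le\beta(t)\,e^{-\lambda_k/(2\ell+D)}$. The infimum of $T_\lambda$ over networks with $\bm a(0)=0$ and unit targets in the $k$th eigenspace lies between $1/(4b_k)$ and $(2+\ell\ln D)/b_k$.
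\end{theorem}

The numbers $b_k$ are the well-known eigenvalues of the Berezin transform (see, e.g., Ref.~\cite{aschieri}). The proof is in Supp.~\ref{supp:cp}.

\subsection{Exact Exponent under Axis-Aligned Noise}\label{sec:noise}

We now take the noise model of Ref.~\cite{lu} with a shared input $x\in\mathbb R/2\pi\mathbb Z$. Each use is a rotation $e^{-ixP/2}$ about a Pauli string $P$, followed by $\rho\mapsto(1-\gamma)\rho+\gamma P\rho P$ with $0<\gamma<1/2$. Put $r=1-2\gamma$. Then $F=r^2/(1-r^2)$~\cite{dkg,zhou}. For $0\le\kappa\le1$ define
\begin{equation}\label{eq:I}
I(\kappa)=\kappa\operatorname{artanh}\sigma-\tfrac12\ln(1+\kappa\sigma),\qquad\text{where }\sigma\ge0\text{ solves }\ \kappa\sigma^2+r^2\sigma=\kappa(1-r^2).
\end{equation}
This function is strictly increasing and strictly convex. It behaves as $\kappa^2/(2F)$ near $0$, and $I(1)=\ln(1/r)$.

\begin{theorem}\label{thm:noise}
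(a) Let $1\le k\le\ell$ and $(k-1)^2\le\lambda<k^2$. Every $\ell$-use network satisfies
\[
|R_\lambda(t)|\le\sqrt2\,\beta(t)\,e^{-\ell I(k/\ell)}\le\sqrt2\,\beta(t)\,(1-2\gamma)^{k^2/\ell}.
\]
If $\bm a(0)=0$ and $\|y\|=1$, then $T_\lambda\ge\frac18\|Q_\lambda y\|^2e^{2\ell I(k/\ell)}$.

(b) There is a single $\ell$-use network such that, for every target and every $|k|\le\ell$, the Fourier coefficients of the error obey
\[
\hat g_t(k)=e^{-t/t_k}\,\hat g_0(k),\qquad t_k=36\ell(2\ell+1)^2\,e^{2\ell I(|k|/\ell)} .
\]
\end{theorem}

The network in (b) learns the frequencies in increasing order, each within a factor $O(\ell^3)$ of the least possible time. Strict convexity gives $I(\kappa)<\kappa\ln(1/r)$ for $0<\kappa<1$, so the factor $(1-2\gamma)^{|k|}$ does not carry over to shared inputs. As an illustration of (a), take $\ell=40$ and $\gamma=0.3$. No architecture started from $\bm a=0$ fits half of $\cos 20x$ before time $10^7$. The proof is in Supp.~\ref{supp:noise}.

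\section{Conclusion and Outlook}\label{sec:end}

We have replaced the power law in the unified F-principle by an exponential law with the optimal constant. In the range $\ell\ll\lambda\ll\ell^2$, the manifold, the encoding and the noise enter the exponent only through $F$. The same number fixes the least time in which any network can learn a given frequency.

The sharp law assumes analytic geometry and a finite-dimensional analytic encoding. Optimality refers to the best architecture, and a particular ansatz may be slower, especially if its trainable gates are also noisy. Two questions remain open here: the exact exponent at $\lambda\asymp\ell^2$ on a general manifold, and the long-time behavior of randomly initialized circuits with $F=\infty$.

\appendix
\section*{Supplementary Material}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\appendixname}{Supplementary Material}

\section{Rigorous Statement for Theorem 1}\label{supp:main}

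\begin{assumption}\label{ass}
The manifold $\cM$ is as in Section~\ref{sec:unified}. The family $\cN_x$ is not constant, and near each point it has Kraus operators that are real-analytic in $x$ and linearly independent. In Eq.~\eqref{eq:model}, the $\Phi_j$ are $C^2$ in $\bm\theta$ with $\sum_j\|\partial_{\bm v}\Phi_j\|_\diamond\le B|\bm v|$, and the $O_i$ are Hermitian with $\|O(\bm a)\|\le|\bm a|$.
\end{assumption}

Two such Kraus representations differ by an analytic unitary on $E$. This only reparameterizes $G$ in Eq.~\eqref{eq:F}, so $F$ is well defined. Moreover $F>0$, because $D_G=0$ implies $\partial_\xi\cN=0$.

\begin{theorem}[Rigorous sharp F-principle]\label{thm:rigorous}
Let Assumption~\ref{ass} hold, and let $\beta$ and $A$ be given by Eq.~\eqref{eq:beta}.

(a) For each finite $F_+>F$ there is $C=C(\cM,\cN,F_+)$ with the following property. For $\ell\ge1$ and $\lambda>0$, put
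\[
\varepsilon=C\exp\Bigl[-\frac1{2F_+}\min\Bigl\{\frac\lambda\ell,\frac{\sqrt\lambda}{C}\Bigr\}\Bigr].
\]
Then, for every $\ell$-use network, every $y\in L^2(\mu)$ and every $t\ge0$,
\begin{equation}\label{eq:three}
|R_\lambda(t)|\le\beta(t)\,\varepsilon,\qquad
\int_0^tR_\lambda^2\,|\dot\cL|\,\dd t'\le4t\bigl(1+B^2A(t)^2\bigr)\cL(0)\,\varepsilon^2,\qquad
\|Q_\lambda f\|\le A(t)\,\varepsilon .
\end{equation}
In particular, $T_\lambda\ge\|Q_\lambda y\|^2/(4\varepsilon^2)-|\bm a(0)|^2$ when $\|y\|=1$.

(b) For each $0<F_-<F$ and $\delta>0$ there is $C$ such that the following hold whenever $C\ell\le\lambda\le\ell^2/C$.
\begin{itemize}
\item[(i)] Some $\ell$-use network and some target have $\beta(0)\le5$ and $R_\lambda(0)\ge\frac14e^{-\lambda/(2F_-\ell)}$.
\item[(ii)] Some $\ell$-use network with $\bm a(0)=0$ and some unit target have $\|Q_\lambda y\|\ge e^{-\delta\lambda/\ell}$ and $T_\lambda\le e^{\lambda/(F_-\ell)}$.
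\end{itemize}
\end{theorem}

\subsection{From Spectral Tails to Training Dynamics}

Let $\cF_\ell$ be the set of complex functions $x\mapsto\Phi_\ell\circ\cN_x\circ\cdots\circ\cN_x\circ\Phi_0(1)$. Here the $\Phi_j$ are arbitrary linear maps of diamond norm at most $1$, the first defined on $\mathbb C$ and the last with values in $\mathbb C$. Define
\[
\varepsilon_\ell(\lambda)=\sup_{h\in\cF_\ell}\|Q_\lambda h\| .
\]
The first inequality below is the Cauchy--Schwarz step of Refs.~\cite{luo,lu}.

\begin{lemma}\label{lem:flow}
For any model that is a $C^1$ map from its parameters to $L^2(\mu)$, with Jacobian $J$,
\begin{equation}\label{eq:cs}
|R_\lambda|\,|\nabla\cL|\le2\|Q_\lambda J\|\sqrt{\cL_{>\lambda}} .
\end{equation}
For $\ell$-use networks, Eq.~\eqref{eq:three} and the bound on $T_\lambda$ hold with any $\varepsilon\ge\varepsilon_\ell(\lambda)$.
\end{lemma}

\begin{proof}
We have $R_\lambda=\dot\cL_{>\lambda}/\dot\cL$, with $\dot\cL=-|\nabla\cL|^2$ and $\dot\cL_{>\lambda}=-2\langle Q_\lambda g,Q_\lambda J\nabla\cL\rangle$. This gives Eq.~\eqref{eq:cs}.

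For a network, $\cL$ is $C^2$ and $\int|\nabla\cL|^2\dd t\le\cL(0)$, so the flow exists for all time. The output lies in $|\bm a|\cF_\ell$. By the product rule, $\partial_{\bm v}f$ is a sum over $j$ of elements of $|\bm a|\,\|\partial_{\bm v}\Phi_j\|_\diamond\cF_\ell$. The derivative in a direction $\bm a'$ of the read-out lies in $|\bm a'|\cF_\ell$. Hence
\[
\|Q_\lambda f\|\le|\bm a|\varepsilon,\qquad \|Q_\lambda J\|\le\sqrt{1+B^2|\bm a|^2}\;\varepsilon .
\]
If $\bm a$ is trained, linearity of $f$ in $\bm a$ gives
\[
\frac{\dd}{\dd t}|\bm a|^2=-4\langle f-y,f\rangle=\|y\|^2-\|2f-y\|^2 .
\]
So $|\bm a(t)|\le A(t)$, which also holds if $\bm a$ is frozen. Together with $\cL_{>\lambda}\le\cL\le\cL(0)$, these estimates prove Eq.~\eqref{eq:three}. Finally, if $T_\lambda$ is finite, then $\|Q_\lambda f\|\ge\frac12\|Q_\lambda y\|$ at that time.
\end{proof}

Suppose that $\langle g,\Delta^mg\rangle\le C_1$ and $\sum_j\langle\partial_jg,\Delta^m\partial_jg\rangle\le C_2$, where $j$ runs over the parameters. This is the form in which the energy bounds are used in the proof of Ref.~\cite{lu}. Then Eq.~\eqref{eq:cs} gives Eq.~\eqref{eq:old} with $\beta=2\sqrt{C_1C_2}/\inf_t|\nabla\cL|$. It remains to determine $\varepsilon_\ell(\lambda)$.

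\subsection{Upper Bound}

Cover $\cM$ by finitely many analytic charts. An affine change of coordinates gives, for each $p$, a chart in which $p=0$ and the metric at $0$ is Euclidean. By compactness there are $\tau_0>0$ and $C$, independent of $p$, such that $V$ and the coefficients of $\Delta$ extend holomorphically to $|z|\le3\tau_0$ and are bounded there by $C$. Linear independence of the Kraus operators also gives $\|G\|\le C\|(\mathbb I\otimes G)V_x\|$ at real points. In this subsection $F<\infty$, and $C$ denotes constants that depend only on $\cM$ and $\cN$.

The encoding has the holomorphic extension $\cN_z(X)=\Tr_E[V_zXV_{\bar z}^\dagger]$. We bound it by using the freedom of purification, as in Refs.~\cite{fujiwara,dkg}, at imaginary parameter values.

\begin{lemma}\label{lem:growth}
For $|z|\le\tau_0$ we have $\|\cN_z\|_\diamond\le\exp[\frac12F|z|^2(1+C|z|)]$.
\end{lemma}

\begin{proof}
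Write $z=x+is\xi$, with $x$ real, $s\ge0$ and $\xi$ a real Euclidean unit vector. Since $F(x,\cdot)$ is homogeneous of degree two, $F(x,\xi)\le F(1+C|z|)$. The bound on $\|G\|$ above shows that the infimum defining $F(x,\xi)$ is attained, at some $G$ with $\|G\|\le C$. Put $W(\zeta)=(\mathbb I\otimes e^{-i\zeta G})V_{x+\zeta\xi}$. The factors on $E$ cancel under the partial trace, so
\[
\cN_z(X)=\Tr_E[W(is)XW(-is)^\dagger],\qquad \|\cN_z\|_\diamond\le\|W(is)\|\,\|W(-is)\| .
\]
Expand $W(\zeta)=V_x+\zeta D_G+\frac12\zeta^2W_2+O(|\zeta|^3)$. For real $\zeta$ it is an isometry, so $V_x^\dagger W_2+W_2^\dagger V_x=-2D_G^\dagger D_G$. With $V_x^\dagger D_G=0$ this gives
\[
W(\pm is)^\dagger W(\pm is)=\mathbb I+2s^2D_G^\dagger D_G+O(s^3).
\]
Hence $\|\cN_z\|_\diamond\le1+\frac12F(x,\xi)s^2+Cs^3$, and the claim follows from $s\le|z|$.
\end{proof}

The link between holomorphic extension and decay of eigenfunction expansions is classical~\cite{boutet}. We need a version that is uniform as the radius shrinks, and we prove it directly.

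\begin{lemma}\label{lem:tail}
Let $0<\tau\le\tau_0$. Suppose that, in the chart at every $p$, the function $h$ extends holomorphically to $|z|\le\tau$ with $|h|\le M$. Then, with $X=\tau\sqrt\lambda$,
\[
\|Q_\lambda h\|\le CM(1+X)^{2d+1}e^{-(1-C\tau)X}.
\]
\end{lemma}

\begin{proof}
For a homogeneous polynomial $P=\sum_{|\alpha|=n}c_\alpha z^\alpha$, let $[P]^2=\sum_\alpha\frac{\alpha!}{n!}|c_\alpha|^2$ be the squared Bombieri norm~\cite{bombieri}. Write $\Delta_0=\sum_j\partial_j^2$. We use four facts:
\[
[PP']\le[P][P'],\qquad [\partial_jP]\le n[P],\qquad [P]^2\le\binom{n+d-1}{d-1}\sup_{|z|=1}|P|^2,\qquad [\Delta_0P]\le(n+d)(n+d-1)[P].
\]
The first holds because $[P]$ is the Hilbert--Schmidt norm of the symmetric tensor of $P$, and symmetrization is an orthogonal projection. The second follows from the definition. The third follows by integrating $|P|^2$ over the unit sphere of $\mathbb C^d$. For the fourth, Cauchy--Schwarz gives, for $|\alpha|=n-2$,
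\[
\alpha!\,\Bigl|\sum_j(\alpha_j+1)(\alpha_j+2)c_{\alpha+2e_j}\Bigr|^2\le(n+d-2)\sum_j(\alpha_j+2)\,(\alpha+2e_j)!\,|c_{\alpha+2e_j}|^2 .
\]
Summing over $\alpha$ yields $[\Delta_0P]^2\le n^2(n-1)(n+d-2)[P]^2$, which suffices.

Let $h_n$ be the degree-$n$ Taylor term of $h$ at $0$, and define
\[
M_q(h)=\sup_{n\ge0}\,[h_n]\,\tau^n\frac{(n+d)!}{(n+d+q)!}.
\]
Cauchy's inequality on complex lines and the third fact give $M_d(h)\le M$. Put $\omega_n=(n+d+q+2)!/(n+d)!$, which increases with $n$. The second and fourth facts give
\[
[(\Delta_0h)_n],\quad[(\partial_i\partial_jh)_n],\quad\tau^{-1}[(\partial_jh)_n]\ \le\ M_q(h)\,\tau^{-n-2}\omega_n .
\]
In the chart, $\Delta=-\Delta_0+\sum a^{ij}\partial_i\partial_j+\sum b^j\partial_j$ with $a^{ij}(0)=0$. By the third fact, $\sum_n[a^{ij}_n]\tau^n\le C\tau$ and $\sum_n[b^j_n]\tau^n\le C$. The first fact and the monotonicity of $\omega_n$ therefore give
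\[
M_{q+2}(\Delta h)\le(1+C\tau)\tau^{-2}M_q(h).
\]
Iterating from $q=d$ and taking $n=0$, we obtain $|\Delta^mh(p)|\le(2m+2d)!\,(1+C\tau)^m\tau^{-2m}M$ at every $p$. Hence
\[
\|Q_\lambda h\|\le\lambda^{-m}\|\Delta^mh\|\le M(2m+2d)!\,(1+C\tau)^mX^{-2m}.
\]
Take $m=\lfloor X/2\rfloor$ and use $(2m+2d)!\le(X+2d)^{2d}\,e\sqrt{1+X}\,(X/e)^{2m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigorous}(a)]
Fix a small $\tau_1\le\tau_0$ and put $\tau=\min\{\sqrt\lambda/(F\ell),\tau_1\}$. Then
\[
X=\min\{\lambda/(F\ell),\,\tau_1\sqrt\lambda\},\qquad F\ell\tau^2\le X .
\]
The diamond norm is submultiplicative and unchanged by ancillas. By Lemma~\ref{lem:growth}, every $h\in\cF_\ell$ thus satisfies the hypothesis of Lemma~\ref{lem:tail} with $M=e^{(1+C\tau)X/2}$. Therefore
\[
\varepsilon_\ell(\lambda)\le C(1+X)^{2d+1}e^{-(1-3C\tau_1)X/2}.
\]
Choose $\tau_1$ so that $1-3C\tau_1>F/F_+$. The right side is then at most a constant, depending also on $F_+$, times $e^{-FX/(2F_+)}$. Lemma~\ref{lem:flow} completes the proof.
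\end{proof}

\subsection{Lower Bound}

Call a real function \emph{realizable} if it is the output of an $\ell$-use network with fixed channels and one observable of norm at most $1$. Let $u,u'$ be unit vectors and $\|W\|\le1$. Then the real and imaginary parts of
\begin{equation}\label{eq:hadamard}
x\mapsto\Tr\bigl[W(\cN_x^{\otimes\ell}\otimes\mathrm{id})(|u\rangle\langle u'|)\bigr]
\end{equation}
are realizable. Indeed, prepare $(|0\rangle u+|1\rangle u')/\sqrt2$ and measure $|1\rangle\langle0|\otimes W+|0\rangle\langle1|\otimes W^\dagger$, with $-iW$ in place of $W$ for the imaginary part. No controlled use of the encoding is needed.

From now on $F=\infty$ is allowed. Fix $p$ and a unit vector $\xi$ with $F(p,\xi)>F_-$. Write $V=V_p$, $\dot V=\partial_\xi V$ and $\Pi=\mathbb I-VV^\dagger$, suppressing identity factors. The next lemma and the function $h_\kappa$ below adapt the minimax argument and the perturbative codes of Ref.~\cite{zhou}.

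\begin{lemma}\label{lem:dual}
There are a unit vector $\psi$ on the input and a reference system, and a Hermitian $O$ on the output and the reference, such that $u(x)=\langle V_x\psi,OV_x\psi\rangle$ satisfies
\[
\partial_\xi u(p)=1,\qquad v_0:=\|\Pi OV\psi\|^2<1/F_- .
\]
\end{lemma}

\begin{proof}
Call $G$ admissible if $V^\dagger D_G=0$. There is a full-rank state $\rho$ with
\begin{equation}\label{eq:minimax}
4\Tr(\rho D_G^\dagger D_G)>F_-\quad\text{for every admissible }G .
\end{equation}
This is vacuous if no $G$ is admissible. Otherwise the left side is linear in $\rho$ and convex in $G$, and the minimax theorem gives a state for which its infimum over $G$ equals $F(p,\xi)$. Mix that state with a small multiple of the identity.

Let $\psi$ purify $\rho$ and put $\Psi=V\psi$, so that $\partial_\xi u=2\operatorname{Re}\langle\dot V\psi,O\Psi\rangle$. If the lemma fails, then $|2\operatorname{Re}\langle\dot V\psi,O\Psi\rangle|\le\sqrt{F_-}\,\|\Pi O\Psi\|$ for all Hermitian $O$. The Riesz representation on the real space of vectors $\Pi O\Psi$ gives $\zeta\in\operatorname{ran}\Pi$ with $4\|\zeta\|^2\le F_-$, such that $\Xi=\dot V\psi-\zeta$ satisfies $\operatorname{Re}\langle\Xi,O\Psi\rangle=0$ for all such $O$.

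View $\Psi$ and $\Xi$ as matrices whose columns are indexed by the basis of $E$. The last condition says that $\Xi\Psi^\dagger+\Psi\Xi^\dagger=0$. The columns $K_i\psi$ of $\Psi$ are linearly independent because $\rho$ has full rank. It follows that $\Xi=\Psi Y$ for some $Y$, and then that $Y+Y^\dagger=0$. Equivalently, $\Xi=i(\mathbb I\otimes G)\Psi$ for a Hermitian $G$, so $\zeta=D_G\psi$. Since $V^\dagger\zeta=0$ and $\rho$ has full rank, $G$ is admissible. But $4\Tr(\rho D_G^\dagger D_G)=4\|\zeta\|^2\le F_-$, contradicting Eq.~\eqref{eq:minimax}.
\end{proof}

\begin{lemma}\label{lem:lower}
Given $\delta>0$, there is $C$ such that, for $C\ell\le\lambda\le\ell^2/C$, some realizable $h$ satisfies
\[
\|Q_\lambda h\|\ge e^{-\lambda/(2F_-\ell)},\qquad \|Q_\lambda h\|\ge e^{-\delta\lambda/\ell}\|h\| .
\]
\end{lemma}

\begin{proof}
It suffices to take any sequence with $\lambda/\ell\to\infty$ and $\lambda/\ell^2\to0$, and to prove the claim for all but finitely many terms. The inequalities below are meant in this sense. Fix $0<\eta<1/4$ with $(v_0+3\eta)(1+\eta)<1/F_-$ and $5\eta(1+\eta)<2\delta$. Set
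\[
\ell'=\lceil\sqrt\lambda\,\rceil,\qquad n=\ell-\ell',\qquad k=\sqrt{(1+\eta)\lambda},\qquad \kappa=\frac kn,\qquad \Theta=\frac{n\kappa^2}2=(1+\eta+o(1))\frac{\lambda}{2\ell}.
\]
Then $\kappa\to0$, $\Theta\to\infty$ and $\Theta=o(\sqrt\lambda)$.

\emph{Step 1: one use.} With $O_0=V^\dagger OV$, define
\[
h_\kappa(x)=\bigl\langle V_xe^{i\kappa O_0}\psi,\ e^{i\kappa O}V_x\psi\bigr\rangle=\Tr\bigl[e^{i\kappa O}(\cN_x\otimes\mathrm{id})(|\psi\rangle\langle\psi|e^{-i\kappa O_0})\bigr].
\]
Uniformly on $\cM$ and on a fixed complex polydisc around $p$, we have $h_\kappa=1+i\kappa(u-u(p))+O(\kappa^2)$. Since $u$ is real on $\cM$,
\[
\ln|h_\kappa(x)|=-\tfrac12\kappa^2v(x)+O(\kappa^3),
\]
where $v(x)$ is a continuous function of the channel $\cN_x$. The identity $\operatorname{Re}h_\kappa(p)=1-\frac12\|e^{i\kappa O}V\psi-Ve^{i\kappa O_0}\psi\|^2$ shows that $v(p)=v_0$. The phase $S=\kappa^{-1}\operatorname{Im}\ln h_\kappa$ extends holomorphically to the polydisc as
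\[
S(z)=\frac{\ln h_\kappa(z)-\overline{\ln h_\kappa(\bar z)}}{2i\kappa}=u(z)-u(p)+O(\kappa).
\]

\emph{Step 2: the network.} Apply each of $\ell'$ uses to half of a maximally entangled state, and perform a fixed informationally complete measurement. Its outcome distribution $P_x$ determines $\cN_x$ linearly. So there is $\delta_1>0$ such that $\|P_x-P_p\|_\infty\le3\delta_1$ implies $|v(x)-v_0|<\eta$. Let $w(x)$ be the probability that the empirical distribution is within $2\delta_1$ of $P_p$. By Hoeffding's inequality, $w\ge1/2$ where $\|P_x-P_p\|_\infty\le\delta_1$, and $w\le e^{-2\delta_1^2\ell'}$ where $\|P_x-P_p\|_\infty>3\delta_1$.

Put $H=w\,h_\kappa^n=|H|e^{ikS}$. Its real and imaginary parts are realizable, by Eq.~\eqref{eq:hadamard} applied to the other $n$ uses. Since $\Theta=o(\ell')$,
\begin{equation}\label{eq:modulus}
|H|\le\min\{1,e^{-(v_0-2\eta)\Theta}\}\ \text{ on }\cM,\qquad |H|\ge\tfrac12e^{-(v_0+2\eta)\Theta}\ \text{ on a fixed neighborhood of }p .
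\end{equation}

\emph{Step 3: a test function with almost no low frequencies.} We use the standard cutoffs of analytic microlocal analysis~\cite{hormander}. Let $q=\lceil(v_0+1)\Theta\rceil$, and let $r_0\in(0,1)$ be small. In the chart at $p$ there is a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-r_0,r_0]^d$ and supported in $[-2r_0,2r_0]^d$, such that
\[
|\partial^\alpha\chi|\le\Omega^{|\alpha|}\quad(|\alpha|\le2q),\qquad \Omega=C_0q/r_0,
\]
for an absolute constant $C_0\ge4$. To construct it, convolve the indicator of $[-3r_0/2,3r_0/2]$ with $2q$ mollifiers of radius $r_0/(4q)$ in each variable, and let each derivative fall on a different mollifier.

Put $\phi=\chi e^{ikS}$ and $b=|\nabla u(p)|^2\ge1$. Then
\[
(\Delta-k^2b)^q\phi=k^{2q}e^{ikS}\,\mathcal T^q\chi,\qquad
\mathcal T=(|\nabla S|^2-b)+\frac ik\bigl(\Delta S-2\nabla S\cdot\nabla\bigr)+\frac1{k^2}\Delta .
\]
For functions supported in $[-2r_0,2r_0]^d$ and $j\le2q$, let $\|\varphi\|_{(j)}=\max_{|\alpha|\le j}\Omega^{-|\alpha|}\sup|\partial^\alpha\varphi|$. Clearly $\|\partial_i\varphi\|_{(j-1)}\le\Omega\|\varphi\|_{(j)}$. If $c$ is holomorphic and bounded by $M$ on the polydisc of radius $3r_0$, the Leibniz rule and Cauchy's estimates give
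\[
\|c\varphi\|_{(j)}\le M\sum_\alpha\Bigl(\frac{2q}{r_0\Omega}\Bigr)^{|\alpha|}\|\varphi\|_{(j)}\le2^dM\|\varphi\|_{(j)} .
\]
On that polydisc, the holomorphic extension of $|\nabla S|^2-b$ is $O(r_0+\kappa)$, and the extensions of $\nabla S$, $\Delta S$ and the coefficients of $\Delta$ are $O(1)$. Hence
\[
\|\mathcal T\varphi\|_{(j-2)}\le C\bigl(r_0+\kappa+\Omega/k+\Omega^2/k^2\bigr)\|\varphi\|_{(j)},
\]
with $C$ independent of $r_0$, $q$ and $k$. Because $k^2b-\lambda\ge\eta k^2/2$, the spectral theorem gives
\[
\|E_\lambda\phi\|\le\frac{\|(\Delta-k^2b)^q\phi\|}{(k^2b-\lambda)^q}\le\Bigl[\frac{2C}\eta\bigl(r_0+\kappa+\Omega/k+\Omega^2/k^2\bigr)\Bigr]^q .
\]
Fix $r_0$ so small that $2Cr_0/\eta<1/e$ and that $[-r_0,r_0]^d$ lies in the neighborhood of Eq.~\eqref{eq:modulus}. Since $\kappa\to0$ and $q/k\to0$, we conclude that $\|E_\lambda\phi\|\le e^{-q}$.

\emph{Step 4: conclusion.} Both $\phi$ and $H$ have norm at most $1$, and $\langle\phi,H\rangle=\int\chi|H|\,\dd\mu$. Thus, for a fixed $c>0$,
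\[
\|Q_\lambda H\|\ge|\langle\phi,H\rangle|-\|E_\lambda\phi\|\ge c\,e^{-(v_0+2\eta)\Theta}-e^{-(v_0+1)\Theta}.
\]
So one of $h=\operatorname{Re}H$ and $h=\operatorname{Im}H$ has $\|Q_\lambda h\|\ge e^{-(v_0+3\eta)\Theta}$. By Eq.~\eqref{eq:modulus}, it also has $\|Q_\lambda h\|\ge e^{-5\eta\Theta}\|h\|$. The choice of $\eta$ gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigorous}(b)]
Take $h$ from Lemma~\ref{lem:lower}. In both examples the only parameter is a scalar $a$, with $a(0)=0$ and $B=0$.

(i) The function $h'=(2+h)/3$ is realizable and takes values in $[1/3,1]$. Let $f=ah'$ and $y=1+Q_\lambda h/\|Q_\lambda h\|$. Then $\cL(0)=2$ and $1/3\le\langle y,h'\rangle\le4/3$. Therefore
\[
\beta(0)=\frac{\sqrt2}{\langle y,h'\rangle}\le5,\qquad R_\lambda(0)=\frac{\langle Q_\lambda y,h'\rangle}{\langle y,h'\rangle}\ge\frac14\|Q_\lambda h\| .
\]

(ii) Let $f=ah$ and $y=h/\|h\|$. The error at time $t$ is $-e^{-2\|h\|^2t}y$, so
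\begin{equation}\label{eq:single}
T_\lambda=\frac{\ln2}{2\|h\|^2}.
\end{equation}
Both assertions now follow from Lemma~\ref{lem:lower}.
\end{proof}

\section{F-principle for QNNs with Quantum Data}\label{supp:cp}

We prove Theorem~\ref{thm:cp}. All copies can be prepared at the start, so each $h\in\cF_\ell$ has the form $h_W(\psi)=\langle\psi^{\otimes\ell},W\psi^{\otimes\ell}\rangle$. Here $W$ is a contraction on the symmetric subspace, whose dimension is $D_\ell=\binom{\ell+D-1}{\ell}$. Write $\|W\|_2^2=\Tr(W^\dagger W)/D_\ell$.

The map $W\mapsto h_W$ is a $U(D)$-equivariant bijection onto the sum of the eigenspaces for $\lambda_0,\dots,\lambda_\ell$. The $k$th eigenspace consists of the harmonic polynomials of bidegree $(k,k)$, and these representations are irreducible and pairwise inequivalent. By Schur's lemma their preimages $\mathcal W_k$ are orthogonal, and $\|h_W\|^2/\|W\|_2^2$ is constant on each $\mathcal W_k$.

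To evaluate the constant, take $W=(c_1^\dagger c_2)^k$, where the $c_j$ are bosonic annihilation operators. Then $h_W=\frac{\ell!}{(\ell-k)!}(\bar\psi_1\psi_2)^k$ is harmonic, and
\[
\int|\psi_1\psi_2|^{2k}\dd\mu=\frac{k!^2(D-1)!}{(2k+D-1)!},\qquad
\Tr W^\dagger W=k!^2\sum_{|\alpha|=\ell-k}\binom{\alpha_1+k}k\binom{\alpha_2+k}k=k!^2\binom{\ell+k+D-1}{\ell-k}.
\]
The constant is therefore $b_k$. Since $b_k$ decreases with $k$ and $\|W\|_2\le\|W\|$, we get $\varepsilon_\ell(\lambda)\le\sqrt{b_k}$. The inequality $\ln(s/s')\ge2(s-s')/(s+s')$ for $s\ge s'>0$ gives
\[
\ln\frac1{b_k}=\sum_{j=1}^k\ln\frac{\ell+D-1+j}{\ell+1-j}\ge\frac{2\lambda_k}{2\ell+D}.
\]
Lemma~\ref{lem:flow} now yields the bound on $R_\lambda$ and the lower bound on $T_\lambda$.

For the upper bound on $T_\lambda$, let $W_1,\dots,W_m$ be a Hermitian orthonormal basis of $\mathcal W_k$. The sum $\sum_iW_i^2$ commutes with $U(D)$, so it equals $m\mathbb I$. Let $Z=\sum_i\xi_iW_i$ with independent standard Gaussians $\xi_i$. The tail bound for matrix Gaussian series~\cite{tropp} states that $\Pr(\|Z\|\ge s)\le2D_\ell\,e^{-s^2/2m}$. Integrating it,
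\[
\mathbb E\|Z\|^2\le2m\ln(2eD_\ell)\le(4+2\ell\ln D)\,\mathbb E\|Z\|_2^2 .
\]
Thus, for some realization, $W=Z/\|Z\|$ gives a realizable eigenfunction with $\|h_W\|^2\ge b_k/(4+2\ell\ln D)$. Equation~\eqref{eq:single} completes the proof. \qed

\section{Exact Frequency Profile of Noisy Re-uploading Circuits}\label{supp:noise}

We prove Theorem~\ref{thm:noise}. Every non-trivial Pauli string is unitarily equivalent to a single-qubit $Z$, and the unitaries can be absorbed into the $\Phi_j$. We may thus assume that $\cN_x$ multiplies a $2\times2$ matrix entrywise by
\[
M(z)=\begin{pmatrix}1&rz\\ r/z&1\end{pmatrix},\qquad z=e^{ix}.
\]
Let $F=r^2/(1-r^2)$ and $\tanh s_*=1-r^2$. For $0\le s\le s_*$ we have $(1-r^2)(1-F\sinh^2s)=1-r^2\cosh^2s>0$. Define
\[
\Lambda(s)=-\tfrac12\ln(1-F\sinh^2s).
\]
With $\sigma=\tanh s$, the derivative $\kappa=\Lambda'(s)=r^2\sigma/(1-r^2-\sigma^2)$ increases from $0$ to $1$, and $e^{2\Lambda(s)}=1+\kappa\sigma$. Comparing with Eq.~\eqref{eq:I} gives
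\[
I(\kappa)=\kappa s-\Lambda(s),\qquad I'(\kappa)=s,\qquad I(1)=\ln(1/r).
\]
The Taylor coefficients of $\Lambda$ are nonnegative, so $\Lambda'$ is convex and its inverse $I'$ is concave. Since $I'(0)=0$,
\begin{equation}\label{eq:quad}
I(\kappa)=\kappa\int_0^1I'(\kappa\nu)\,\dd\nu\ge\kappa^2I(1).
\end{equation}

\subsection{Upper Bound}

Choose $\varphi,\vartheta\in[0,\pi/2)$ with $\sin\varphi=\sqrt F\sinh s$ and $\cos\vartheta=r\cosh s$. Then $\cos\varphi=e^{-\Lambda(s)}$ and $\sin\vartheta=\sqrt{1-r^2}\cos\varphi$, so that $\cos(\vartheta\mp\varphi)=re^{\pm s}\cos\varphi$. Hence
\[
e^{-\Lambda(s)}M(e^s)_{jj'}=\cos\bigl((\varphi+j\vartheta)-j'\vartheta\bigr),\qquad j,j'\in\{0,1\}.
\]
These are inner products between two families of unit vectors. Entrywise multiplication by such a matrix has the form $X\mapsto\Tr_E[W_1XW_2^\dagger]$ with isometries $W_1,W_2$, so its diamond norm is at most $1$. The same holds for the transpose, and a real shift of $x$ is a unitary conjugation. Therefore $\|\cN_{x\pm is}\|_\diamond\le e^{\Lambda(s)}$ for all real $x$.

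For $h\in\cF_\ell$, Parseval's identity on the two shifted circles gives $\sum_j|\hat h(j)|^2e^{\pm2sj}\le e^{2\ell\Lambda(s)}$. Choosing $s$ with $\Lambda'(s)=k/\ell$, we obtain
\[
\sum_{|j|\ge k}|\hat h(j)|^2\le2e^{-2\ell I(k/\ell)} .
\]
Lemma~\ref{lem:flow} and Eq.~\eqref{eq:quad} prove part (a).

\subsection{A Network Attaining the Exponent}

\begin{lemma}\label{lem:pure}
For $1\le k\le\ell$, let $A_k=e^{-\ell I(k/\ell)}/(6\sqrt\ell)$. Then $A_k\cos kx$ and $A_k\sin kx$ are realizable.
\end{lemma}

\begin{proof}
Put $\kappa=k/\ell$, with the corresponding $s$, $\sigma$ and $\Lambda=\Lambda(s)$. Define
\[
X=\frac12\begin{pmatrix}\sqrt{1-\kappa^2}&1+\kappa\\1-\kappa&\sqrt{1-\kappa^2}\end{pmatrix},\qquad
W=e^{-\Lambda}\begin{pmatrix}\sqrt{1-\kappa^2}&-\kappa/(r\cosh s)\\ \kappa/(r\cosh s)&\sqrt{1-\kappa^2}\end{pmatrix}.
\]
The matrix $X$ has rank one and trace norm one. By Eq.~\eqref{eq:I}, $1-\kappa^2+\kappa^2(1-\sigma^2)/r^2=1+\kappa\sigma$, so $W$ is orthogonal. Let $h(z)=\Tr[W\cN_x(X)]$. Direct computation gives
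\[
H(z):=e^{-\Lambda}h(e^sz)=p_+z+p_0-\frac{p_-}z,\qquad
p_\pm=\frac{\kappa(1\pm\kappa)(1\pm\sigma)}{2(1+\kappa\sigma)},\qquad p_0=\frac{1-\kappa^2}{1+\kappa\sigma},
\]
with $H(1)=1$ and $H'(1)=\kappa$. Let $c_j$ be the coefficient of $z^j$ in $H^\ell$. Averaging over the $2\ell+1$ equally spaced shifts $\phi$ of the circle, we find
\[
\frac1{2\ell+1}\sum_\phi e^{-ik\phi}\,h(e^{i(x+\phi)})^\ell=c_k\,e^{-\ell I(\kappa)}e^{ikx}.
\]
Each summand has the form~\eqref{eq:hadamard}, with the shift absorbed into the input. The average is a classical random choice, and the observable can be scaled down. It therefore suffices to show that $c_k\ge1/(6\sqrt\ell)$. If $k=\ell$, then $H=z$ and $c_k=1$. Assume from now on that $k<\ell$.

For $\kappa\le\nu<1$, the equation $zH'(z)=\nu H(z)$ reads
\begin{equation}\label{eq:saddle}
(1-\nu)p_+z=\nu p_0-(1+\nu)p_-/z .
\end{equation}
At $\nu=\kappa$ its roots are $1$ and $(1-\sigma)/(1+\sigma)$. Its discriminant increases with $\nu$, so the larger root is real and equals
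\[
z(\nu)=\frac{\nu p_0}{(1-\nu)p_+}\,U(\nu),\qquad U(\nu)=\frac12+\frac12\sqrt{1-\frac{4p_+p_-(1-\nu^2)}{p_0^2\nu^2}}\in[\tfrac12,1].
\]
Both $U$ and $z$ are increasing, and $z(\kappa)=1$.

Put $\nu_j=j/(\ell+1)$. Comparing coefficients in $H\,(H^\ell)'=\ell H'H^\ell$ gives
\[
(1-\nu_j)p_+c_{j-1}=\nu_jp_0c_j-(1+\nu_j)p_-c_{j+1},\qquad c_{\ell+1}=0,\quad c_\ell=p_+^\ell .
\]
For $k<j\le\ell$ we have $\nu_j\ge(j-1)/\ell\ge\kappa$. Suppose that $c_j>0$ and $c_{j+1}\le c_j/z(\nu_j)$, as holds for $j=\ell$. The recurrence and Eq.~\eqref{eq:saddle} then give $c_{j-1}\ge z(\nu_j)c_j$. Since $z$ is increasing, the same hypothesis holds for $j-1$ if $j-1>k$. By downward induction,
\[
c_k\ge p_+^\ell\prod_{j=k+1}^\ell z(\nu_j)=\binom\ell kp_+^kp_0^{\ell-k}\prod_{j=k+1}^\ell U(\nu_j).
\]
As $U$ is increasing with values in $[1/2,1]$,
\[
\sum_{j=k+1}^\ell\ln U(\nu_j)\ge\sum_{j=k}^{\ell-1}\ln U(j/\ell)\ge\ell\int_\kappa^1\ln U\,\dd\nu-\ln2 .
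\]

It remains to evaluate the integral. The function $\ln H(z(\nu))-\nu\ln z(\nu)$ has derivative $-\ln z(\nu)$. It vanishes at $\nu=\kappa$ and tends to $\ln p_+$ as $\nu\to1$. Hence $\int_\kappa^1\ln z\,\dd\nu=-\ln p_+$. With $\mathsf h(\kappa)=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa)$, this is equivalent to
\[
\kappa\ln p_++(1-\kappa)\ln p_0+\int_\kappa^1\ln U\,\dd\nu=-\mathsf h(\kappa).
\]
The standard estimate $\binom\ell k\ge e^{\ell\mathsf h(\kappa)}/\sqrt{8k(1-\kappa)}$~\cite{ms} now gives $c_k\ge\frac12\binom\ell ke^{-\ell\mathsf h(\kappa)}\ge1/(6\sqrt\ell)$.
\end{proof}

To prove part (b), put $A_0=1/(6\sqrt\ell)$. Let $h_1,\dots,h_{2\ell+1}$ be the functions of Lemma~\ref{lem:pure} together with the constant $A_0/\sqrt2$, and let $O^{(i)}$ be the observable that realizes $h_i$. The network draws a uniformly random label $i$, stores it, prepares the input state for $h_i$, and applies the $\ell$ encodings in parallel. With $O_i=|i\rangle\langle i|\otimes O^{(i)}$ we have $\|O(\bm a)\|\le\max_i|a_i|\le|\bm a|$, and
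\[
f_{\bm a}=\frac1{2\ell+1}\sum_ia_ih_i .
\]
The $h_i$ are orthogonal, and those of frequency $k$ have squared norm $A_k^2/2$. The gradient flow therefore decouples, and the error at frequency $k$ decays at the rate $A_k^2/(2\ell+1)^2=1/t_k$. \qed

\end{document}
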